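# Which Infinite Contingent Structures Define a Unique Distribution for Every Parameterization?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of unknown objects can have infinitely many variables, with dependencies that change from one outcome to another. Milch et al. gave three conditions that together guarantee that a discrete contingent Bayesian network defines a unique distribution. They left open the treatment of continuous variables and the search for more complete conditions. We address both problems.

For any number of variables with standard Borel domains, we define, without reference to an ordering, what it means for a distribution to *fit* a family of conditional distributions. We prove that a measurable dependency structure has a unique fitting distribution for every parameterization if and only if every deterministic parameterization has exactly one solution. It follows that two of the three conditions suffice for a unique fit, so a node may have infinitely many active parents. When the edge labels are exact, these two are also necessary for a guarantee covering all parameterizations. For countable discrete models, we also give a necessary and sufficient condition for such a guarantee under the original definition of well-definedness. Finally, we justify likelihood weighting for countable models that meet our main criterion and whose evidence variables have densities.

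## 1 Introduction

A system that tracks vehicles or matches database records must reason about objects it has not been told about. In a probabilistic model of such a task, there may be no bound on the number of variables, and the model may itself be uncertain about which variable depends on which. The modeler writes one conditional probability distribution (CPD) per variable and needs these CPDs to determine a joint distribution. Since the CPDs are often learned, the most useful guarantee is one that holds however they are filled in.

Milch et al. [13] gave such a guarantee for *contingent Bayesian networks* (CBNs), in which each edge is active only on a specified event. For countably many discrete variables, their main theorem requires that no outcome activate a cycle, an infinite receding chain, or infinitely many edges into one node. Jaeger [9] and Wu et al. [17] permit infinitely many parents, and the latter permit continuous variables, but both need a single well-founded graph for all outcomes. Simple models fall outside all of these results.

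**Example 1.** *A storm moves among regions $1,2,\ldots$, and $T_n$ is its position at step $n$. Region $r$ has a preparation level $R_r$, which governs real-valued damages $D_{r,1},D_{r,2},\ldots$ at its sites. The severity in a region is the upper limit of its average damage. The position $T_{n+1}$ depends on $T_n$ and on the severity there. The level $R_r$ depends on the track up to the first visit to $r$, and on the severity in the region from which the storm arrived.*

This model has infinitely many active parents at a node, and its graph has cycles. Still, each outcome has an order of its own. In the next example, even that is lost.

**Example 2.** *Stations $1,2,\ldots$ emit real signals $X_1,X_2,\ldots$. Station $j$ is alerted on the event*

$$B_j=\{X_i\le 0\text{ for all }i<j,\quad X_{j+1}>0,\quad X_{j+2}\le 0\}.$$

*An alerted station uses a CPD that may depend on all the other signals. Otherwise it uses a default distribution.*

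No station can be sampled first, since none knows in advance whether it is alerted. Nevertheless, we will see that every choice of CPDs singles out one distribution.

What the examples share is *solvability*: if each CPD is replaced by a deterministic rule, the resulting equations have exactly one solution. This notion goes back to Witsenhausen [16]. For finitely many finite-valued variables, it is known to characterize when products of CPDs are always normalized [2, 7]. In our setting there is no product to normalize, and it is not evident that different ways of simulating the same CPDs produce the same joint distribution.

In Sec. 2 we introduce an order-free semantics and prove that solvability is exactly the condition for existence and uniqueness under all CPDs. Sec. 3 applies this to CBNs. In Sec. 4 we return to the discrete semantics of [13] and give an exact criterion there too. Sec. 5 treats inference, and Sec. 6 discusses earlier work. Proofs are in the appendix.

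## 2 Partition-based models

Let $\mathcal V$ be a set of variables, of any cardinality. Each $X\in\mathcal V$ has a standard Borel domain $\mathrm{dom}(X)$ with at least two points; constant variables can be deleted. The outcome space $\Omega=\prod_X\mathrm{dom}(X)$ carries the product σ-algebra. We write $\omega_X$ for the value of $X$ in $\omega$, and $\omega_A$ for the restriction of $\omega$ to $A\subseteq\mathcal V$.

The following is a measurable version of the partition-based models of [13].

**Definition 1.** *A* structure *$\Lambda$ assigns to each $X$ a measurable map $\lambda_X$ from $\Omega$ to a standard Borel space $L_X$. A* parameterization *assigns to each $X$ a Borel probability kernel $p_X(dx\mid\ell)$ from $L_X$ to $\mathrm{dom}(X)$. Together they form a* partition-based model *(PBM).*

The value $\lambda_X(\omega)$ names the block of $X$'s partition that contains $\omega$. In an ordinary Bayesian network (BN), it lists the values of $X$'s parents.

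When does a distribution agree with the CPDs? The definition in [13] constrains only finite assignments that determine the blocks of all their own variables. In Example 1 it would say nothing about $T_2$. We use a condition that does not need such assignments.

A *residual* for $X$ is a function $r_X(\omega)=h(\lambda_X(\omega),\omega_X)$, where $h$ is bounded and Borel and

$$\int h(\ell,x)\,p_X(dx\mid\ell)=0\qquad\text{for every }\ell\in L_X.$$

For instance, the indicator of $X\in B$ minus its predicted probability $p_X(B\mid\lambda_X)$ is a residual.

**Definition 2.** *A probability measure $P$ on $\Omega$* fits *a PBM if*

$$\mathbb E_P\Big[\prod_{X\in S}r_X\Big]=0\tag{1}$$

*for every finite nonempty $S\subseteq\mathcal V$ and all residuals $r_X$, $X\in S$. The PBM is* determinate *if exactly one measure fits it.*

In an acyclic BN, finite or not, Eq. 1 follows from the usual local Markov property. Indeed, some $X\in S$ has no descendant in $S$. The other factors are functions of the nondescendants of $X$, and given these, $r_X$ has mean zero.

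Our criterion involves no probabilities.

**Definition 3.** *A* rule *$f$ is a family of Borel maps $f_X:L_X\to\mathrm{dom}(X)$. An outcome $\omega$* solves *$f$ if $\omega_X=f_X(\lambda_X(\omega))$ for all $X$. A structure is* solvable *if every rule has exactly one solution.*

To connect rules with CPDs, we use a *sampler*. This consists, for each $X$, of a standard Borel probability space $(N_X,\mu_X)$ and a Borel map $g_X:L_X\times N_X\to\mathrm{dom}(X)$, such that $g_X(\ell,\cdot)$ has law $p_X(\cdot\mid\ell)$ for every $\ell$. Samplers always exist. Drawing the noise $u$ from $\mu=\bigotimes_X\mu_X$ gives a random rule $g^u=(g_X(\cdot,u_X))_X$.

Call $A\subseteq\mathcal V$ *closed* if, for each $Y\in A$, the map $\lambda_Y$ depends only on $\omega_A$.

**Theorem 1.** *Every parameterization of a structure $\Lambda$ is determinate if and only if $\Lambda$ is solvable. In that case the fitting measure $P$ has the following properties.*

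*(a) For every sampler, $P$ is the law of the solution of $g^u$.*

*(b) If $A$ is closed, $X\notin A$, and $\lambda_X$ depends only on $\omega_A$, then $p_X(\cdot\mid\lambda_X)$ is a conditional distribution of $X$ given $\omega_A$.*

Consider Example 2, with $\lambda_j(\omega)$ equal to the list $\omega_{-j}$ of other signals on $B_j$, and to a symbol $*$ elsewhere. The events $B_j$ are pairwise disjoint, and $B_j$ does not involve $X_j$. Given a rule, put $a_j=f_j(*)$. A solution outside all the $B_j$ must equal $a$. A solution in $B_j$ must agree with $a$ away from $j$, which forces $a\in B_j$.

Hence, if $a$ lies in no $B_j$, it is the only solution. If $a\in B_j$, the only solution is obtained by replacing $a_j$ with $f_j(a_{-j})$. So Thm. 1 applies.

A particular model may behave well even though its structure is not solvable, because the troublesome outcomes have probability zero. Call $H\subseteq\Omega$ *unambiguous* if no rule has two solutions in $H$. On such a set we have an exact result for fixed CPDs.

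**Theorem 2.** *Fix a PBM with $\mathcal V$ countable, and an unambiguous Borel set $H$. The probability $\alpha(H)$ that $g^u$ has a solution in $H$ is the same for all samplers. A fitting measure concentrated on $H$ exists if and only if $\alpha(H)=1$. There is then only one such measure, namely the law of that solution.*

## 3 Contingent Bayesian networks

Edge labels give a convenient way to verify solvability. Let $\mathcal G$ be a directed graph on $\mathcal V$ whose edges are labeled with subsets of $\Omega$. The *active graph* $\mathcal G_\omega$ retains the edges whose labels contain $\omega$. Write $\mathrm{pa}_X(\omega)$ for the parents of $X$ in $\mathcal G_\omega$.

**Definition 4.** *A* CBN *is a PBM together with a labeled graph such that, for all $X$, $\omega$ and $\omega'$,*

$$\omega'\text{ agrees with }\omega\text{ on }\mathrm{pa}_X(\omega)\quad\Longrightarrow\quad\lambda_X(\omega')=\lambda_X(\omega).\tag{2}$$

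*The labels are* exact *if the reverse implication also holds.*

In [13], the blocks for $X$ are the paths of a decision tree that tests only active parents, so Eq. 2 holds. Such a network can always be given exact labels: label $W\to X$ with the set of outcomes whose path in $X$'s tree tests $W$.

The hypotheses of [13, Thm. 2] can be restated as follows. For every outcome $\omega$:

- **(A1)** $\mathcal G_\omega$ is acyclic.
- **(A2)** $\mathcal G_\omega$ contains no infinite chain $X_1\leftarrow X_2\leftarrow\cdots$.
- **(A3)** Each set $\mathrm{pa}_X(\omega)$ is finite.

The first two say that every $\mathcal G_\omega$ is *well-founded*: each nonempty set of variables has a member with no active parent in that set.

**Theorem 3.** *If a CBN satisfies (A1) and (A2), then its structure is solvable and the CBN is determinate. If the labels are exact, then (A1) and (A2) hold if and only if every parameterization of the structure is determinate.*

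In Example 1, let $n(r)$ be the time of the first visit to $r$. Give $T_n$ rank $3n$, give $R_r$ rank $3n(r)+1$, and give the damages in $r$ rank $3n(r)+2$. After all of these, place the preparations and then the damages of the unvisited regions. Active edges increase rank, so the model is determinate.

When all edges are always active, Thm. 3 recovers the theorem of Wu et al. [17, Thm. 3.6] for standard Borel domains. Take $\lambda_X$ to be the CPD of $X$, viewed as a map into the space of probability measures. Thm. 1(b), applied to the nondescendants of $X$, gives the local Markov property. Uniqueness follows because that property implies Eq. 1.

We can also allow (A1) and (A2) to fail on some outcomes.

**Corollary 4.** *Consider a CBN with $\mathcal V$ countable, and a Borel set $H$ of outcomes whose active graphs are well-founded. Then $H$ is unambiguous, and if $\alpha(H)=1$, the CBN is determinate.*

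For instance, suppose $X_n$ depends on a parentless fair coin $C_n$, and also on $X_{n+1}$ when $C_n=1$. Condition (A2) fails, but the corollary applies to the event that infinitely many coins are zero.

## 4 Discrete models under the original semantics

In this section we use the definitions of [13] unchanged. The set $\mathcal V$ and all domains are countable. Each variable has an arbitrary partition of $\Omega$, with one distribution per block.

An *instantiation* $\sigma$ assigns values to a set $\mathrm{vars}(\sigma)$, and $\mathrm{comp}(\sigma)$ is the set of outcomes extending it. It *supports* $X$ if $\mathrm{comp}(\sigma)$ lies within one block for $X$, denoted $\lambda_X(\sigma)$. Let $\mathcal S$ be the countable set of finite instantiations that support all their own variables. A measure *satisfies* the model if

$$P(\mathrm{comp}(\sigma))=\prod_{X\in\mathrm{vars}(\sigma)}p_X(\sigma_X\mid\lambda_X(\sigma))\qquad\text{for all }\sigma\in\mathcal S.\tag{3}$$

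The model is *well-defined* if exactly one measure satisfies it.

A *row* is a pair $(X,\lambda_X(\sigma))$ with $\sigma$ finite and supporting $X$. There are countably many rows. A *table* $t$ assigns to each row a value of its variable. Define

$$\Sigma(\omega)=\{\sigma\in\mathcal S:\omega\in\mathrm{comp}(\sigma)\},$$

$$\Sigma(t)=\{\sigma\in\mathcal S:t(X,\lambda_X(\sigma))=\sigma_X\text{ for all }X\in\mathrm{vars}(\sigma)\}.$$

Call the partitions *finitary* if, for every $\omega$, each variable occurs in some member of $\Sigma(\omega)$. Each partition then has countably many blocks, all measurable, so the partitions form a structure in the sense of Def. 1.

**Theorem 5.** *For countably many discrete variables with arbitrary partitions, the following are equivalent.*

*(i) Every choice of CPDs gives a well-defined model.*

*(ii) Every choice of strictly positive CPDs gives a well-defined model.*

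*(iii) For every table $t$, exactly one outcome $\omega$ has $\Sigma(\omega)=\Sigma(t)$.*

*For finitary partitions, these conditions are equivalent to solvability. When they hold in that case, the satisfying measure is the fitting measure.*

By (ii), the necessity of the criterion does not depend on allowing deterministic CPDs.

Theorems 1 and 2 of [13] are special cases. The first assumes that each outcome has a *supportive numbering*, in which each variable is supported by its finitely many predecessors. Labeling $W\to X$ with the outcomes in which $W$ precedes $X$ gives Eq. 2 and (A1)–(A3). Under (A1)–(A3), König's lemma makes every ancestor set in $\mathcal G_\omega$ finite. The partitions are therefore finitary, and they are solvable by Thm. 3.

The improvement is strict.

**Example 3.** *In Example 2, restrict the signals to $\{0,1\}$ and give $X_j$ just two blocks, $B_j$ and its complement.*

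The empty instantiation supports no variable, so no outcome has a supportive numbering. Yet condition (iii) holds, as we check in Appendix A.4. The model is therefore well-defined for all CPDs.

## 5 Inference

The likelihood weighting algorithm of [13] follows active edges backwards until it finds a variable that can be sampled. A solvable model need not contain such a variable, but the weights remain correct.

Let $\mathcal V$ be countable and the structure solvable. Let $E$ be a finite set of evidence variables. Assume that each $X\in E$ has a jointly Borel density $q_X(x\mid\ell)$ with respect to a σ-finite measure $\rho_X$. Given evidence $e$, replace the components of $g^u$ on $E$ by the constants $e_X$, and call the solution $\Phi_e(u)$. Its weight is

$$w_e(u)=\prod_{X\in E}q_X\big(e_X\mid\lambda_X(\Phi_e(u))\big).$$

For a discrete finitary model and a finite query set $Q$, a sample can be generated as follows. We assume oracles that enumerate $\mathcal S$ with the associated rows, sample a row from its CPD, and evaluate a CPD.

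1. Fix every row of each $X\in E$ at $e_X$. Sample any other row when it is first needed, and store the result.
2. Enumerate the members of $\mathcal S$ whose variables include $Q\cup E$, until one agrees with the table.
3. Return its values on $Q$ and the weight computed from its blocks.

**Theorem 6.** *Let $\mathcal V$ be countable and the structure solvable, with evidence densities as above.*

*(a) Let $F$ be bounded and measurable, and let $u^1,u^2,\ldots$ be independent draws from $\mu$. For $P$-almost every $e$, with probability one,*

$$\frac{\sum_{i\le n}w_e(u^i)F(\Phi_e(u^i))}{\sum_{i\le n}w_e(u^i)}\longrightarrow\mathbb E_P[F\mid\omega_E=e].$$

*(b) If the model is discrete and finitary, the procedure above returns the query values and weight of such a sample after finitely many oracle calls.*

*(c) Suppose, in addition to the hypotheses of (b), that every outcome extends a member of $\mathcal S$ that has at most $k$ variables and includes $Q\cup E$. Then a sample can be obtained with at most $2k^2$ draws from the CPDs.*

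Part (c) counts random draws. It does not bound the time spent choosing which rows to draw.

## 6 Related work

Our starting point is Milch et al. [13], whose framework is developed further in Milch's thesis [12]. Jaeger [9] and Wu et al. [17] treat a fixed well-founded graph. Thm. 3 combines their infinite parent sets with the outcome-dependent orders of [13]. Wu et al. state their theorem for arbitrary measurable domains, whereas we need standard Borel ones. Pfeffer and Koller [14] discuss receding chains for which particular CPDs give uniqueness. This is consistent with our necessity results, which concern all CPDs at once.

Solvability was introduced in decentralized control by Witsenhausen [16], who showed for finitely many agents that causality implies it and that the converse fails. It is called playability in [8], and solvable structures are called process functions in physics. Baumeler and Wolf [2, 3] relate probabilistic consistency to fixed points in the finite case. Baumeler et al. [1] treat finitely many continuous variables under deterministic rules. Lemma 8 below adapts their observation that a party's input cannot depend on its own output. Example 2 is an infinite relative of the three-party process of Araújo and Feix, presented in [3].

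Dourdent et al. [7] give several recent characterizations of finite process functions. The rule with two solutions in our proof of Thm. 3 is a construction that also appears there. Their phase-erasure identities have the form of Eq. 1 for the uniform measure and uniform CPDs. Our contribution relative to this literature is the existence, uniqueness and sampler independence of the distribution for infinitely many variables and general kernels.

Cyclic structural causal models [5] also obtain distributions by solving equations with independent noise. There the equations are part of the model, whereas a PBM specifies only the CPDs. Recovering independent noise from a joint distribution, as in Lemma 7, is in the spirit of Rosenblatt's transformation [15]. The proof of Thm. 6(c) adapts the standard bound on decision-tree depth by certificate size; see [6].

## 7 Conclusion

We have identified the structures over standard Borel variables for which every parameterization has a unique fitting distribution. For countable discrete models, we have done the same for well-definedness in the sense of [13]. The two guarantees coincide on finitary structures. For CBNs, well-foundedness of each active graph ensures a unique fit, with no limit on the number of active parents.

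We have not characterized all the individual parameterizations of an unsolvable structure that happen to be determinate; Thm. 2 and Cor. 4 cover part of that question. It also remains to find useful classes of solvable models without a sampling order in which inference is computationally efficient.

## Appendix: Proofs

We use three facts about standard Borel spaces.

- **Randomization** [10, Lemma 3.22]. Every Borel probability kernel is the law of a jointly Borel function of its argument and a uniform random variable.
- **Disintegration** [4, Prop. 7.27]. A Borel probability kernel from $L$ to $D\times N$ factors into its marginal on $D$ and a Borel probability kernel from $L\times D$ to $N$.
- **Lusin–Souslin** [11, Thm. 15.1 and Cor. 15.2]. An injective Borel map on a Borel set has a Borel image and a Borel inverse.

### A.1 Proof of Theorem 2

Here $\mathcal V$ is countable. Given a sampler, choose Borel kernels $\kappa_X$ such that, for every $\ell$,

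$$\mu_X(ds)\,\delta_{g_X(\ell,s)}(dx)=p_X(dx\mid\ell)\,\kappa_X(ds\mid\ell,x).\tag{4}$$

Any choice satisfying Eq. 4 may be used below. Put

$$K(du\mid\omega)=\bigotimes_X\kappa_X(du_X\mid\lambda_X(\omega),\omega_X).$$

This kernel reconstructs the noise from an outcome, independently for each variable.

**Lemma 7.** *If $P$ fits and $(\omega,u)$ has law $P\otimes K$, then $u$ has law $\mu$, and $\omega$ almost surely solves $g^u$.*

*Proof.* Let $\varphi_X$ be a bounded Borel function on $N_X$ with $\mu_X$-mean zero. By Eq. 4, the function $h_X(\ell,x)=\int\varphi_X(s)\,\kappa_X(ds\mid\ell,x)$ defines a residual. Thus, for finite nonempty $S$,

$$\mathbb E\prod_{X\in S}\varphi_X(u_X)=\mathbb E_P\prod_{X\in S}h_X(\lambda_X(\omega),\omega_X)=0.$$

Write arbitrary bounded Borel functions as constants plus functions of mean zero, and expand the product. This shows that $u$ has the same finite-dimensional marginals as $\mu$.

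Next let $b(\ell,x)=\kappa_X(\{s:g_X(\ell,s)\ne x\}\mid\ell,x)$. By Eq. 4, $b$ also defines a residual. Its expectation under $P$ is therefore zero, so the equation for $X$ holds almost surely. There are only countably many equations. ∎

Now fix an unambiguous Borel set $H$. The set of pairs $(u,\omega)$ such that $\omega\in H$ solves $g^u$ is Borel, and its projection to $u$ is injective. Hence the set $D$ of noises with a solution in $H$ is Borel, and so is the solution map $\Phi:D\to H$.

Let $J$ be the image of $\mu|_D$ under $u\mapsto(\Phi(u),u)$, and let $\nu$ be its first marginal. Both measures have total mass $\mu(D)$.

**Lemma 8.** *Fix $X$ and Borel maps $f_Y$ for all $Y\ne X$. Let $H'$ be the set of outcomes in $H$ that satisfy the equations for these $Y$. Then $\lambda_X$ is constant on $H'$, and $\omega\mapsto\omega_X$ is injective on $H'$.*

*Proof.* Suppose that distinct $\omega,\omega'\in H'$ have different blocks for $X$, or the same value of $X$. Let $f_X$ equal $\omega_X$ at $\lambda_X(\omega)$ and $\omega'_X$ elsewhere. Both outcomes then solve $f$, a contradiction. ∎

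When $H'$ is nonempty, let $\ell$ be its common block, $I$ its projection to $\mathrm{dom}(X)$, and $\psi:I\to H'$ the inverse of that projection. Both $I$ and $\psi$ are Borel. For any $f_X$,

$$f\text{ has a solution in }H\iff f_X(\ell)\in I,\quad\text{and that solution is }\psi(f_X(\ell)).\tag{5}$$

**Lemma 9.** $J=\nu\otimes K$.

*Proof.* Let $T_X$ be the operation on pairs $(\omega,u)$ that redraws $u_X$ from $\kappa_X(\cdot\mid\lambda_X(\omega),\omega_X)$ and changes nothing else. We first show that $T_X$ preserves $J$.

Let $F(\omega,u)$ be bounded and Borel. Fix the noise $v$ of all variables other than $X$, and apply Lemma 8 to their rules. If $H'$ is empty, $v$ contributes nothing to the integral of $F$, before or after $T_X$. Otherwise, by Eq. 5, its contribution before $T_X$ is

$$\int\mathbf 1\{g_X(\ell,s)\in I\}\,F\big(\psi(g_X(\ell,s)),(s,v)\big)\,\mu_X(ds).$$

Its contribution after $T_X$ is

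$$\int_I\int F\big(\psi(x),(s,v)\big)\,\kappa_X(ds\mid\ell,x)\,p_X(dx\mid\ell).$$

These are equal by Eq. 4. They are the inner integrals of two jointly Borel functions of $u$, so Fubini's theorem gives the invariance.

Now apply $T_X$ once for each $X$ in a finite set $S$. The measure remains $J$ and the outcome is unchanged, while the coordinates in $S$ have been redrawn independently given the outcome. Thus $J$ and $\nu\otimes K$ have the same $(\omega,u_S)$-marginal. Since $S$ is arbitrary, they are equal. ∎

**Lemma 10.** *The measure $\nu$ does not depend on the sampler.*

*Proof.* With $v$ fixed as above, the contribution to $\int F\,d\nu$ of a bounded Borel function $F(\omega)$ is $\int_I F(\psi(x))\,p_X(dx\mid\ell)$. This does not involve the sampler for $X$. So changing the sampler at one variable, or at finitely many, preserves $\nu$.

To change infinitely many, let $g'$ be another sampler, with associated objects $\mu',K',D',\Phi',\nu'$. Put $M=\nu\otimes K'$. For finite $S$, consider the hybrid sampler that uses $g'$ on $S$ and $g$ elsewhere. Its outcome measure is $\nu$. By Lemma 9, its joint measure of outcome and noise has the same $(\omega,u_S)$-marginal as $M$. This has two consequences.

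First, the $u_S$-marginal of $M$ is at most $\bigotimes_{X\in S}\mu'_X$, because it is a marginal of a restriction of the hybrid product measure. This holds for every finite $S$. By the monotone class theorem, the entire $u$-marginal of $M$ is at most $\mu'$.

Second, for each $X$ we have $\omega_X=g'_X(\lambda_X(\omega),u_X)$, $M$-almost everywhere. Since $\nu$ is concentrated on $H$, it follows that $u\in D'$ and $\omega=\Phi'(u)$, $M$-almost everywhere.

Therefore, for every Borel $B\subseteq\Omega$,

$$\nu(B)=M\{u\in D',\ \Phi'(u)\in B\}\le\mu'\{u\in D':\Phi'(u)\in B\}=\nu'(B).$$

Exchanging the two samplers gives equality. ∎

In particular, $\alpha(H)=\nu(\Omega)$ does not depend on the sampler. If a fitting measure $P$ is concentrated on $H$, then Lemma 7 gives $\mu(D)=1$ and $P=\nu$.

It remains to show that $\nu$ fits when $\alpha(H)=1$. Take residuals given by functions $h_X$, for $X$ in a finite nonempty set $S$, scaled so that $|h_X|\le1$. We choose a sampler adapted to them. For $X\in S$ and $\varepsilon\in\{-1,1\}$, the formula

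$$p_X^{\varepsilon}(dx\mid\ell)=(1+\varepsilon h_X(\ell,x))\,p_X(dx\mid\ell)$$

defines a probability kernel, and the two kernels average to $p_X$. Let the noise for $X$ consist of a fair sign $\varepsilon_X$ and an independent uniform variable used to sample $p_X^{\varepsilon_X}$. By Lemma 10, the solution still exists almost surely and has law $\nu$.

For this sampler, Eq. 4 holds with the following $\kappa_X$. First draw the sign $\varepsilon$ with probability $(1+\varepsilon h_X(\ell,x))/2$. Then draw the uniform variable from a kernel satisfying Eq. 4 for $p_X^\varepsilon$.

By Lemma 9, the signs are conditionally independent given $\omega$, with conditional means $h_X(\lambda_X(\omega),\omega_X)$. Unconditionally, they are independent and fair. Hence

$$\int\prod_{X\in S}h_X(\lambda_X(\omega),\omega_X)\,d\nu=\mathbb E\prod_{X\in S}\varepsilon_X=0.$$

So $\nu$ fits. ∎

### A.2 Proof of Theorem 1

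Every measurable subset of $\Omega$ depends on countably many coordinates. Since $L_X$ has a countable separating family of Borel sets, the same is true of $\lambda_X$. By iteration, every countable set of variables lies in a countable closed set. The union of two closed sets is closed.

A closed set $A$ carries a restricted structure $\Lambda|_A$, and solutions of a rule restrict to solutions on $A$. Moreover, if every rule for $\Lambda$ has at most one solution, the same holds for $\Lambda|_A$. To see this, extend a rule on $A$ by constants outside $A$; each solution on $A$ then extends to a solution on $\mathcal V$.

*Sufficiency.* Suppose $\Lambda$ is solvable, and fix a parameterization and a sampler. Every $\Lambda|_A$ is solvable. For countable closed $A$, apply Thm. 2 with $H$ equal to the whole outcome space of $A$. It gives a unique fitting measure $P_A$, which is the law of the Borel solution map $\Phi_A$.

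The solution $\Phi(u)$ of $g^u$ satisfies $\Phi(u)_A=\Phi_A(u_A)$. Thus $\Phi$ is measurable, and its law $P$ has marginals $P_A$. Each instance of Eq. 1 concerns only some countable closed set, so $P$ fits. Any fitting measure has these same marginals, and so equals $P$. This proves determinacy and (a).

For (b), uniqueness of solutions on $A$ shows that $\Phi(u)_A$ depends only on $u_A$. It is therefore independent of $u_X$. The claim now follows from $\Phi(u)_X=g_X(\lambda_X(\Phi(u)),u_X)$.

*Necessity.* Suppose every parameterization is determinate. Given a rule $f$, take $p_X(\cdot\mid\ell)=\delta_{f_X(\ell)}$. Every residual vanishes at every solution of $f$, so the point mass at a solution fits. Hence each rule has at most one solution, on $\mathcal V$ and on every closed set.

Let $P$ be the fitting measure for $f$. The indicator of $\omega_X\ne f_X(\lambda_X(\omega))$ is a residual, so this event is $P$-null. Consequently $f$ has a solution on every countable closed set. By uniqueness, the solutions on two such sets are restrictions of the solution on their union. They therefore combine into a solution on $\mathcal V$. ∎

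### A.3 Proofs of Theorem 3 and Corollary 4

We first show that a solution $\omega$ with a well-founded active graph is the only solution of its rule. If $\omega'$ were another, choose $X$ minimal in $\mathcal G_\omega$ among the variables on which they differ. The outcomes agree on $\mathrm{pa}_X(\omega)$, so Eq. 2 gives them the same block for $X$. They then have the same value of $X$, a contradiction.

For existence, assume (A1) and (A2), and fix a rule $f$. Consider the partial assignments $\sigma$ such that, for each assigned $X$, the map $\lambda_X$ is constant on the completions of $\sigma$ and $f_X$ sends that constant to $\sigma_X$. This family contains the empty assignment and is closed under unions of chains. By Zorn's lemma it has a maximal member $\sigma$.

If $\sigma$ is not total, take any completion $\omega$, and choose $X$ minimal in $\mathcal G_\omega$ among the unassigned variables. All of $\mathrm{pa}_X(\omega)$ is assigned, so by Eq. 2, $\lambda_X$ is constant on the completions of $\sigma$. Assigning $f_X(\lambda_X(\omega))$ to $X$ contradicts maximality. Thus $\sigma$ is a solution. The structure is solvable, and Thm. 1 applies.

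Conversely, suppose the labels are exact and some $\mathcal G_\omega$ is not well-founded. There is then a nonempty set $R$ in which every variable has an active parent in $R$. Choose $\omega'$ differing from $\omega$ at precisely the variables in $R$. Exactness gives $\lambda_X(\omega')\ne\lambda_X(\omega)$ for all $X\in R$.

For every $X$, let $f_X$ equal $\omega_X$ at $\lambda_X(\omega)$ and $\omega'_X$ elsewhere. Both outcomes solve $f$. By Thm. 1, some parameterization is not determinate. This proves Thm. 3.

For Cor. 4, the first paragraph shows that $H$ is unambiguous. If $\alpha(H)=1$, it also shows that $g^u$ almost surely has no solution outside $H$. By Lemma 7, every fitting measure is then concentrated on $H$. Now apply Thm. 2. ∎

### A.4 Proof of Theorem 5

Given CPDs, let $\mu$ be the law of a table whose rows are sampled independently from them. The right side of Eq. 3 equals $\mu\{t:\sigma\in\Sigma(t)\}$. Call the partitions *coherent* if no $\Sigma(t)$ contains two incompatible instantiations, that is, two that disagree on a variable.

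*Claim.* For coherent partitions, $P$ satisfies the model if and only if $\Sigma(\omega)$ under $P$ and $\Sigma(t)$ under $\mu$ have the same law on $\{0,1\}^{\mathcal S}$.

Equality of the laws clearly gives Eq. 3. Conversely, the law of a random subset of $\mathcal S$ is determined by its probabilities of containing each finite family. If a family has two incompatible members, both probabilities are zero. Otherwise its union $\sigma$ belongs to $\mathcal S$, and either random set contains the family exactly when it contains $\sigma$. Eq. 3 then gives equality. This proves the claim.

*(iii) implies (i).* Condition (iii) implies coherence. For each outcome $\omega$, the constant table $t(X,\cdot)=\omega_X$ has $\Sigma(t)=\Sigma(\omega)$. So (iii) makes the Borel map $\omega\mapsto\Sigma(\omega)$ injective, with every $\Sigma(t)$ in its image. Its inverse is Borel by Lusin–Souslin. Exactly one $P$ therefore gives $\Sigma(\omega)$ the law required by the claim.

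*(i) implies (ii).* This is immediate.

*(ii) implies (iii).* Fix a table $t$ and number the rows $1,2,\ldots$. In row $i$, give the value chosen by $t$ probability $1-4^{-i}$, and spread the remainder positively over the other values. Give any remaining blocks arbitrary positive distributions. Then $\mu(\{t\})\ge2/3$.

Let $P$ be the satisfying measure. Every $\sigma\in\Sigma(t)$ has $P(\mathrm{comp}(\sigma))\ge2/3$, so no two members of $\Sigma(t)$ are incompatible. As $t$ was arbitrary, the partitions are coherent.

By the claim, $C=\{\omega:\Sigma(\omega)=\Sigma(t)\}$ has probability at least $2/3$, and so is nonempty. Moving all the mass of $C$ to any one of its points leaves the law of $\Sigma(\omega)$ unchanged. Uniqueness of the satisfying measure forces $C$ to be a singleton.

*The finitary case.* Suppose first only that each block is a union of sets $\mathrm{comp}(\sigma)$ with $\sigma$ finite. Tables and rules are then the same objects. We show that if the structure is solvable, then

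$$\Sigma(\omega)=\Sigma(t)\quad\text{whenever }\omega\text{ solves }t.\tag{6}$$

The inclusion $\Sigma(\omega)\subseteq\Sigma(t)$ is immediate. For $\sigma\in\Sigma(t)$, obtain $\omega'$ by overwriting $\omega$ with $\sigma$. Consider the rule that follows $t$ on $\mathrm{vars}(\sigma)$ and equals the constant $\omega_Y$ at every other $Y$. Both $\omega$ and $\omega'$ solve it. Hence $\omega'=\omega$, and $\sigma\in\Sigma(\omega)$.

Finitary partitions have blocks of this kind. They also have two further properties, both immediate from the definition:

- An outcome $\omega$ solves $t$ if and only if $\Sigma(\omega)\subseteq\Sigma(t)$.
- If $\Sigma(\omega')\subseteq\Sigma(\omega)$, then $\omega'=\omega$.

Together these show that (iii) implies solvability. Conversely, Eq. 6 and the second property show that solvability implies (iii).

Finally, the random table is a sampler, with the rows of $X$ as its noise $u_X$. By Thm. 1(a), the fitting measure is the law of its solution. By Eq. 6, that law satisfies Eq. 3. ∎

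*Verification of Example 3.* The structure is solvable by the argument given for Example 2. Each block depends on finitely many variables, so Eq. 6 applies. It remains to check that $\Sigma(\omega)$ determines $\omega$.

Suppose the first 1 of $\omega$ is at position $i$. Every prefix of length at least $i+2$ belongs to $\mathcal S$: it decides $B_j$ for $j\le i$, and its value $X_i=1$ excludes $B_j$ for $j>i$. So $\Sigma(\omega)$ distinguishes $\omega$ from every other outcome. Only one outcome contains no 1, and thus the map is injective. This proves (iii).

### A.5 Proof of Theorem 6

(a) The map $(e,u)\mapsto\Phi_e(u)$ has a Borel graph, so it is Borel. Fix $X\in E$ and rules for all other variables, and apply Lemma 8 with $H=\Omega$. Every constant choice of $f_X$ has a solution. Hence $I=\mathrm{dom}(X)$, and $\psi(x)$ is the solution with $X$ fixed at $x$. For measurable $F\ge0$, Eq. 5 shows that the average of $F$ at the solution, taken over $u_X$, is

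$$\int q_X\big(x\mid\lambda_X(\psi(x))\big)\,F(\psi(x))\,\rho_X(dx).$$

Apply this identity to the evidence variables in turn, each time absorbing the factor $q_X(\omega_X\mid\lambda_X(\omega))$ into $F$. With $\rho=\bigotimes_{X\in E}\rho_X$, Tonelli's theorem and Thm. 1(a) give

$$\mathbb E_P F=\int\mathbb E_\mu\big[w_e(u)F(\Phi_e(u))\big]\,\rho(de).$$

Since $\Phi_e(u)_E=e$, the function $Z(e)=\mathbb E_\mu w_e$ is a density of $\omega_E$. For bounded $F$, the ratio $\mathbb E_\mu[w_eF(\Phi_e)]/Z(e)$ is a version of the required conditional expectation. We have $0<Z(e)<\infty$ for $P$-almost every $e$, and the strong law of large numbers completes the proof.

(b) Regard the whole table $t$ as sampled in advance, with its evidence rows fixed, and let $\omega$ be its solution. The partitions are finitary and $\Sigma(\omega)$ is closed under finite unions, so some member of $\Sigma(\omega)$ includes $Q\cup E$. By Eq. 6, $\Sigma(\omega)=\Sigma(t)$. Thus the search stops, and the instantiation it finds gives the query values and evidence blocks of $\omega$.

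(c) Call a member of $\mathcal S$ a *candidate* if it has at most $k$ variables and includes $Q\cup E$. Its *answer* consists of its query values and evidence blocks. Call it *live* if it agrees with all rows known so far. Some candidate $\sigma^*$ belongs to $\Sigma(\omega)$, and it always stays live.

While two live candidates have different answers, draw all the unknown rows of both. This costs at most $2k$ draws. One of the two has an answer different from that of $\sigma^*$, and so is incompatible with $\sigma^*$. By coherence, it and $\sigma^*$ require different values in some common row. That row was unknown, because both were live.

Each round therefore reveals a new row of $\sigma^*$, and there are at most $k$ rounds. At the end, all live candidates have the answer of $\sigma^*$, which is correct. ∎
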